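\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{defn}{Definition}

\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\Fs}{\mathscr{F}}
\newcommand{\Gs}{\mathscr{G}}
\newcommand{\Bs}{\mathscr{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tra}{trace}

\begin{document}

\title{Universal Rigidity of Bar Frameworks in Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bar framework is universally rigid if its edge lengths determine it up to congruence among frameworks of all dimensions. In Euclidean space the frameworks with given edge lengths form a spectrahedron, and a generic framework on at least $r+2$ vertices in $\Rs^r$ is universally rigid if and only if it has a positive semidefinite stress matrix of maximum rank. Stress matrices are projective objects, so the same test can be applied in hyperbolic space $\Hs^r$.

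We show that the test fails there, and we determine what it does certify.
(i) For every $r\geq1$, there are generic frameworks in $\Hs^r$ that pass the test and are not universally rigid. Every nonempty compact semialgebraic set is homeomorphic to a retract of the configuration space of such a framework.
(ii) For every fixed $r$, deciding the universal rigidity of an infinitesimally rigid framework in $\Hs^r$ with rational Klein coordinates is $\forall\Rs$-complete, even if a stress matrix passing the test is supplied.
(iii) When the points are held fixed in the projective model, universal rigidity is monotone in the curvature. A generic framework passes the test exactly when it is universally rigid at some negative curvature.
(iv) All generic frameworks of a graph are universally rigid in $\Hs^r$ if and only if the same is true in $\Rs^r$.
\end{abstract}

\section{Introduction and Main Results}
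\label{int}

A {\em bar framework} $(G,p)$ in dimension $r$ consists of a simple graph $G$ on the vertices $1,\ldots,n$ and points $p^1,\ldots,p^n$ of $\Rs^r$, not necessarily distinct. It is {\em $r$-dimensional} if the points affinely span $\Rs^r$, and {\em generic} if their coordinates are algebraically independent over $\mathbb{Q}$. The graph $G$ is always connected and not complete, and $\overline{E}(G)$ is its set of missing edges. Two frameworks of $G$, possibly of different dimensions, are {\em equivalent} if they have the same edge lengths. A pair $\{k,l\}\in\overline{E}(G)$ is {\em universally linked} if its distance is the same in all frameworks equivalent to $(G,p)$. If all missing edges are universally linked, then $(G,p)$ is {\em universally rigid}.

Let $P$ be the $n\times r$ matrix with rows $(p^i)^T$, and let $e$ be the all-ones vector. A {\em stress matrix} of $(G,p)$ is a symmetric matrix $\Omega$ with
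\[
\Omega e=\bz,\qquad \Omega P=\bz,\qquad \Omega_{ij}=0 \ \mbox{ for } \{i,j\}\in\overline{E}(G).
\]
An $r$-dimensional framework is {\em super stable} if it has a positive semidefinite stress matrix of rank $n-r-1$ and each affine image equivalent to it is congruent to it. The following is the basic theorem of the subject.

\begin{thm}[Connelly \cite{con82}, Alfakih \cite{alf07}, Gortler and Thurston \cite{gt14}]
\label{thmknown}
Let $(G,p)$ be an $r$-dimensional framework in $\Rs^r$ with $n\geq r+2$. If $(G,p)$ is super stable, then it is universally rigid. If $(G,p)$ is generic, then universal rigidity, super stability, and the existence of a positive semidefinite stress matrix of rank $n-r-1$ are equivalent.
\end{thm}

Alfakih \cite{alf15} derived the first statement from the geometry of the {\em Cayley configuration spectrahedron}, the convex set formed by the possible squared lengths of the missing edges. He also obtained stress conditions for a single pair to be universally linked.

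Much of rigidity theory does not depend on the curvature of the ambient space. Infinitesimal rigidity is the same in Euclidean, spherical and hyperbolic space \cite{sw07}, and so is the generic global rigidity of graphs \cite{cw10,gt14b}. Super stability is preserved by coning \cite{cgt18}, so it implies universal rigidity on the sphere. In this paper we study universal rigidity in hyperbolic space, by following Alfakih's spectrahedron as the curvature varies.

Call a real number $\kappa$ {\em admissible} for $p$ if $1+\kappa\|p^i\|^2>0$ for all $i$. For admissible $\kappa\neq0$ we regard $p$ as a configuration in the projective model of the space of curvature $\kappa$. This is the gnomonic model of the sphere if $\kappa>0$ and the Klein model of hyperbolic space if $\kappa<0$. The distances $d_{ij}$ are given by
\begin{equation}\label{eqdist}
\cos(\sqrt{\kappa}\,d_{ij})=\frac{1+\kappa\,(p^i)^Tp^j}{\sqrt{(1+\kappa\|p^i\|^2)(1+\kappa\|p^j\|^2)}},
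\end{equation}
where the left side means $\cosh(\sqrt{-\kappa}\,d_{ij})$ if $\kappa<0$. Universal linkedness and universal rigidity {\em at curvature $\kappa$} are defined as above, using frameworks in spheres or hyperbolic spaces of curvature $\kappa$ and of arbitrary dimension.

A {\em framework in $\Hs^r$} is a framework in the open unit ball, taken at curvature $-1$. Its stress matrices, genericity, infinitesimal rigidity and super stability are those of its Klein coordinates. Defining stress matrices in the hyperboloid model instead would only rescale them by a positive diagonal congruence.

\begin{exa}\label{ex1}
Let $G$ consist of the triangles $\{1,2,3\}$ and $\{4,5,6\}$ and the edges $\{1,4\}$, $\{2,5\}$, $\{3,6\}$. The Euclidean frameworks of this graph on the line are analyzed in \cite{ccgnt}. In $\Hs^1=(-1,1)$, let
\[
p=\left(-\tfrac12,\,0,\,\tfrac12,\,-\tfrac13,\,\tfrac15,\,\tfrac7{11}\right),\qquad
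q=\left(-\tfrac12,\,0,\,\tfrac12,\,-\tfrac7{11},\,-\tfrac15,\,\tfrac13\right).
\]
In $p$ the second triangle is the first one translated to the right by the hyperbolic distance $\operatorname{artanh}(1/5)$. In $q$ it is translated to the left by the same distance. So the two frameworks are equivalent and not congruent. Nevertheless $(G,p)$ is super stable. We verify this in Example~\ref{ex2}, where we also show that $(G,p)$ is universally rigid exactly at the curvatures $\kappa>-1$.
\end{exa}

To state our results we need the configuration space at curvature $\kappa$. For a vector $y=(y_{ij})$ indexed by $\overline{E}(G)$, let $\E(y)$ be the symmetric $n\times n$ matrix with entries $y_{ij}$ on the missing edges and zeros elsewhere. Call a symmetric matrix {\em Lorentzian} if it has exactly one positive eigenvalue, counted with multiplicity. It may be singular. For admissible $\kappa\neq0$ put
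\[
\Gamma_\kappa(y)=-\kappa^{-1}ee^T-PP^T+\tfrac12\E(y),
\]
and define the {\em Cayley configuration space} $\Fs_\kappa=\Fs_\kappa(G,p)$ by
\begin{equation}\label{defF}
\Fs_\kappa=\begin{cases}
\{y:\Gamma_\kappa(y)\preceq\bz\} & \mbox{if }\kappa>0,\\
\{y:-PP^T+\frac12\E(y)\mbox{ is negative semidefinite on }e^\perp\} & \mbox{if }\kappa=0,\\
\{y:\Gamma_\kappa(y)\mbox{ is Lorentzian}\} & \mbox{if }\kappa<0.
\end{cases}
\end{equation}
The set $\Fs_0$ is the spectrahedron of \cite{alf15}. By Lemma~\ref{lemF} below, $\Fs_\kappa$ parametrizes the congruence classes of frameworks equivalent to $(G,p)$ at curvature $\kappa$. Thus universal rigidity means that $\Fs_\kappa=\{\bz\}$.

Example~\ref{ex1} is in special position. Our first main result shows that the failure of Theorem~\ref{thmknown} also occurs for generic frameworks, in every dimension, and that the equivalent frameworks overlooked by the stress matrix can form any compact semialgebraic set. We write $S_*$ for the disjoint union of a space $S$ and one isolated point.

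\begin{thm}\label{thmuniv}
Let $r\geq1$ and let $S$ be a compact semialgebraic set. There is an $r$-dimensional framework $(G,p)$ in $\Hs^r$ with the following properties.
\begin{enumerate}
\item $(G,p)$ and all frameworks sufficiently close to it are infinitesimally rigid and super stable.
\item $\Fs_{-1}(G,p)$ is homeomorphic to $S_*$.
\item Every neighborhood of $p$ contains a nonempty open set of configurations $p'$ for which $\Fs_{-1}(G,p')$ has a retract homeomorphic to $S_*$.
\end{enumerate}
If $S$ is a single point, then $p$ can be chosen with arbitrarily small diameter. In particular, $\Hs^r$ contains arbitrarily small generic super stable frameworks that are not universally rigid.
\end{thm}

One might hope to repair Theorem~\ref{thmknown} by adding a tractable condition. Our second main result is an obstacle to any exact repair of this kind. Recall that $\forall\Rs$ is the class of problems that reduce in polynomial time to the universal theory of the reals. It contains coNP.

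\begin{thm}\label{thmhard}
Fix $r\geq1$. Suppose we are given an infinitesimally rigid $r$-dimensional framework $(G,p)$ in $\Hs^r$ with rational Klein coordinates, together with a rational positive semidefinite stress matrix of rank $n-r-1$. Then deciding whether $(G,p)$ is universally rigid is $\forall\Rs$-complete. Deciding whether all generic frameworks in some neighborhood of $(G,p)$ are universally rigid is $\forall\Rs$-hard.
\end{thm}

In Euclidean space the answer to both questions is always yes. Theorems~\ref{thmuniv} and~\ref{thmhard} are proved at the end of Section~\ref{secuniv}.

The remaining three results, proved in Section~\ref{seccurv}, describe what survives in negative curvature. The first of them applies to all frameworks.

\begin{thm}\label{thmmono}
If $\kappa'<\kappa$ are admissible, then $\Fs_\kappa\subseteq\Fs_{\kappa'}$. Hence a pair that is universally linked at one curvature is universally linked at every larger curvature. Moreover, the spectrahedron $\Fs_0$ is the intersection of the sets $\Fs_\kappa$ over all admissible $\kappa<0$.
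\end{thm}

So as the curvature decreases, a framework can lose its universal rigidity at most once. For a generic framework, the stress matrix certifies precisely that universal rigidity persists for a while below curvature zero.

\begin{thm}\label{thmgen}
Let $(G,p)$ be a generic framework in dimension $r$ with $n\geq r+2$. The following statements are equivalent.
\begin{enumerate}
\item $(G,p)$ has a positive semidefinite stress matrix of rank $n-r-1$.
\item $(G,p)$ is universally rigid at some admissible curvature $\kappa<0$.
\item $\bz$ is an isolated point of $\Fs_\kappa$ for some admissible $\kappa<0$.
\item $\bz$ is an isolated point of $\Fs_\kappa$ for every admissible $\kappa<0$.
\end{enumerate}
\end{thm}

Theorem~\ref{thmlocal} below gives, in addition, a class of stress matrices for which the conditions of \cite{alf15} remain valid at every curvature. Finally, the difference between the two geometries disappears when one passes from frameworks to graphs.

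\begin{thm}\label{thmgraph}
Let $r\geq1$ and $\{k,l\}\in\overline{E}(G)$. Then $\{k,l\}$ is universally linked in every generic framework of $G$ in $\Hs^r$ if and only if it is universally linked in every generic framework of $G$ in Euclidean $\Rs^r$. The same holds with general position in place of genericity.
\end{thm}

Thus, although one generic super stable framework in $\Hs^r$ need not be universally rigid, if {\em all} generic frameworks of $G$ are super stable, then all of them are universally rigid in $\Hs^r$.

We close with further related work. Completion of partial Lorentzian Gram matrices is studied by Tabaghi and Dokmani\'c \cite{td20} through a semidefinite relaxation, and by Putinar and Vishwakarma \cite{pv26} through chordality. Universality and hardness theorems are known for linkages confined to a fixed surface \cite{km02,kou16,sch13}. In our setting the equivalent frameworks may have any dimension, and in the Euclidean case this makes the configuration space convex. The passage from zero to positive curvature in Theorem~\ref{thmmono} corresponds to the known behavior of universal rigidity under coning \cite{cg15,cgt18}. The proof of Theorem~\ref{thmgraph} uses a variant of the Pogorelov map, which was applied to global rigidity in \cite{gt14b}.

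\subsection{Notation}

We write $\hat p^i=(1,p^i)\in\Rs^{r+1}$ and $\hat P=[\,e\;\;P\,]$. A {\em dependency} is a vector $z\in\Rs^n$ with $\hat P^Tz=\bz$. Minkowski space $\Rs^{1,N}$ is $\Rs^{N+1}$ with the form $\ip{x}{x'}=x_0x'_0-x_1x'_1-\cdots-x_Nx'_N$. A vector $x$ is {\em timelike} if $\ip{x}{x}>0$. For $N=r$ the matrix of the form is $J=\Diag(1,-I_r)$, the standard basis is $e^0,\ldots,e^r$, and $\K$ is the open convex cone of timelike vectors with $x_0>0$. Each $x\in\K$ is a positive multiple of a vector $(1,p)$ with $\|p\|<1$, and so represents a point of $\Hs^r$. A linear map that preserves the forms is called an {\em isometry}; it need not be onto. The direct sum of matrices is denoted by $\oplus$.

The {\em grid of step $\tau$ at $x$} is the set of points $x+\tau(a+b)$, where each of $a,b$ is zero or a standard basis vector. A polynomial of degree at most two that vanishes on a grid is identically zero.

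\section{Preliminaries}
\label{pre}

This section collects the facts we need about Lorentzian matrices, configuration spaces and stress matrices.

\subsection{Lorentzian Matrices}

A symmetric matrix with a positive diagonal entry is Lorentzian if and only if it is the Gram matrix of vectors in some $\Rs^{1,N}$.

\begin{lem}\label{lemmink}
\begin{enumerate}
\item If $v\in\Rs^{1,N}$ is orthogonal to a timelike vector, then $\ip{v}{v}\leq0$, with equality only for $v=\bz$.
\item If $\Gamma$ is Lorentzian with first column $\gamma$ and $\Gamma_{11}>0$, then $\Gamma\preceq\gamma\gamma^T/\Gamma_{11}$.
\item Let $w^1,\ldots,w^k$ span a vector space with a symmetric bilinear form. Suppose that $q^1,\ldots,q^k\in\Rs^{1,N}$ have the same Gram matrix and that $q^1$ is timelike. Then $w^i\mapsto q^i$ extends to an isometry.
\end{enumerate}
\end{lem}
\begin{proof}
Statement 1 holds because the form has signature $(1,N)$. For Statement 2, let $\Gamma$ be the Gram matrix of vectors $q^j$ and apply Statement 1 to the component of $\sum z_jq^j$ orthogonal to $q^1$. For Statement 3, suppose that $\sum z_iw^i=\bz$. Then $\sum z_iq^i$ is orthogonal to every $q^j$, hence to $q^1$ and to itself. So it is zero.
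\end{proof}

\subsection{The Configuration Space at Curvature $\kappa$}

\begin{lem}\label{lemF}
Let $\kappa$ be admissible. The congruence classes of frameworks equivalent to $(G,p)$ at curvature $\kappa$ correspond bijectively to the points $y$ of $\Fs_\kappa$, and the distance of a missing edge $\{k,l\}$ is unchanged if and only if $y_{kl}=0$. The set $\Fs_\kappa$ is compact and semialgebraic. For $\kappa<0$, every neighborhood of $\Fs_\kappa(G,p)$ contains $\Fs_\kappa(G,p')$ for all $p'$ sufficiently close to $p$.
\end{lem}
\begin{proof}
For $\kappa=0$ the correspondence is in \cite[Section 2.2]{alf15}; there $y_{ij}$ is the change in the squared distance. Let $\kappa<0$. Points of hyperbolic space are rays of timelike vectors with $q_0>0$, and the distance $d$ between two of them satisfies
\[
\cosh(\sqrt{-\kappa}\,d)=\ip{q}{q'}\big/\sqrt{\ip{q}{q}\ip{q'}{q'}}.
\]
Represent the $i$th point of a framework by the vector $q^i$ on its ray with $\ip{q^i}{q^i}=\Gamma_\kappa(\bz)_{ii}$. By (\ref{eqdist}), the framework is equivalent to $(G,p)$ exactly when its Gram matrix agrees with $\Gamma_\kappa(\bz)$ on the edges, that is, equals some $\Gamma_\kappa(y)$.

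Conversely, a Lorentzian $\Gamma_\kappa(y)$ is the Gram matrix of timelike vectors. Adjacent vectors have positive product and $G$ is connected, so all of them lie in the same half of the timelike cone. They therefore define a framework. For $\kappa>0$ one argues in the same way with the Euclidean Gram matrix $-\Gamma_\kappa(y)$.

The conditions in (\ref{defF}) are semialgebraic and closed in $(p,y)$. Indeed, for $\kappa<0$ the diagonal is positive, so ``exactly one'' positive eigenvalue means ``at most one''. The triangle inequality along paths of $G$ bounds $y$, locally uniformly in $p$. The remaining assertions follow.
\end{proof}

\subsection{Stress Matrices and Infinitesimal Rigidity}

Let $(G,p)$ be $r$-dimensional with $n\geq r+2$. It is {\em infinitesimally rigid} if, whenever vectors $u^i\in\Rs^r$ satisfy $(p^i-p^j)^T(u^i-u^j)=0$ on all edges, they satisfy this equation on all pairs. Let $Z$ be a Gale matrix whose columns are an orthonormal basis of the dependencies, and define
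\[
\sigma(G,p)=\min_{\|y\|=1}\lambda_{\max}\big(Z^T\E(y)Z\big).
\]
This number does not depend on the choice of $Z$ and is continuous in $p$. The next lemma combines Alfakih's description of infinitesimal rigidity \cite{alf08} with semidefinite duality.

\begin{lem}\label{lemsigma}
$\sigma(G,p)>0$ if and only if $(G,p)$ is infinitesimally rigid and super stable.
\end{lem}
\begin{proof}
The inequality $\sigma>0$ says that the map $y\mapsto Z^T\E(y)Z$ is injective and that its image contains no nonzero semidefinite matrix.

We have $Z^T\E(y)Z=\bz$ if and only if $\E(y)=ea^T+ae^T+PU^T+UP^T$ for some vector $a$ and some matrix $U$ with rows $(u^i)^T$. The zero diagonal forces $a_i=-(p^i)^Tu^i$, and then $\E(y)_{ij}=-(p^i-p^j)^T(u^i-u^j)$. So injectivity is equivalent to infinitesimal rigidity.

By the semidefinite Farkas lemma, the image contains no nonzero semidefinite matrix if and only if it is orthogonal to some $\Psi\succ\bz$. This says that $Z\Psi Z^T$ vanishes on the missing edges. The matrices $Z\Psi Z^T$ so obtained are exactly the positive semidefinite stress matrices of rank $n-r-1$.

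Finally, suppose that an affine map with linear part $A$ preserves the edge lengths of an infinitesimally rigid framework. Taking $u^i=(A^TA-I)p^i$ shows that it preserves all distances.
\end{proof}

\section{The Dependence of $\Fs_\kappa$ on the Curvature}
\label{seccurv}

We first compare the configuration spaces at different curvatures. Then we examine what a stress matrix says about them.

\subsection{Changing the Curvature}

\begin{proof}[Proof of Theorem~\ref{thmmono}]
If $\kappa'<\kappa$ are nonzero and have the same sign, then $-1/\kappa'<-1/\kappa$. So $\Gamma_{\kappa'}(y)\preceq\Gamma_\kappa(y)$, and the first matrix has no more positive eigenvalues than the second. This gives $\Fs_\kappa\subseteq\Fs_{\kappa'}$.

On $e^\perp$ every $\Gamma_\kappa(y)$ defines the same quadratic form as $-PP^T+\frac12\E(y)$. Hence $\Fs_\kappa\subseteq\Fs_0$ for $\kappa>0$. A form that is negative semidefinite on a hyperplane has at most one positive eigenvalue, so $\Fs_0\subseteq\Fs_{\kappa'}$ for $\kappa'<0$.

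If $y\notin\Fs_0$, then this common form is positive at some $v\in e^\perp$. As $\kappa\to0^-$, the number $e^T\Gamma_\kappa(y)e$ tends to $+\infty$, while $v^T\Gamma_\kappa(y)v$ and $v^T\Gamma_\kappa(y)e$ stay constant. So $\Gamma_\kappa(y)$ eventually is positive definite on the plane spanned by $e$ and $v$, and then $y\notin\Fs_\kappa$.
\end{proof}

For a fixed configuration these inclusions cannot be reversed. To prove Theorem~\ref{thmgraph} we let the configuration change.

\begin{proof}[Proof of Theorem~\ref{thmgraph}]
Suppose that $\{k,l\}$ is not universally linked in some generic Euclidean framework. Scale this framework into the unit ball by a rational factor. By Theorem~\ref{thmmono}, the pair is not universally linked at curvature $-1$.

Conversely, let $(G,p)$ be generic in $\Hs^r$ and let $y\in\Fs_{-1}$ have $y_{kl}\neq0$. Write $\Gamma_{-1}(y)=tt^T-QQ^T$ with $t\in\Rs^n$. Then
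\[
-\tfrac12\E(y)=ee^T+QQ^T-PP^T-tt^T=F\Sigma F^T,
\]
where $F=[\,e\;\;Q\;\;P\;\;t\,]$ and $\Sigma=I\oplus(-I_{r+1})$. The matrices $M$ with $r+1$ columns such that $\Sigma+MM^T\succ\bz$ form an open set. This set contains the matrix whose last $r+1$ rows are $2I_{r+1}$ and whose other rows are zero. For every $M$ in it,
\begin{equation}\label{eqFM}
(FM)(FM)^T-\tfrac12\E(y)\succeq\bz.
\end{equation}

If the first column of $FM$ has no zero entry, then there is a unique nonsingular diagonal matrix $\Delta$ such that $\Delta FM=[\,e\;\;P'\,]$. This defines a configuration $p'(M)$ in $\Rs^r$ that depends rationally on $M$. There is a matrix $M_0$, not necessarily in our open set, with $FM_0=[\,e\;\;P\,]$, and so $p'(M_0)=p$. Hence, for each nonzero polynomial $f$ with rational coefficients, $f(p'(M))$ is a nonzero rational function of $M$. There are countably many such $f$, so $p'(M)$ is generic for almost every $M$.

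Choose such an $M$ in the open set, and define $y'$ by $\E(y')=\Delta\E(y)\Delta$. Multiplying (\ref{eqFM}) by $\Delta$ on both sides gives $y'\in\Fs_1(G,p')\subseteq\Fs_0(G,p')$, and $y'_{kl}\neq0$. So $\{k,l\}$ is not universally linked in the generic Euclidean framework $(G,p')$.

For general position, use the same argument with the finitely many determinants that express this condition in place of the polynomials $f$.
\end{proof}

\subsection{What a Stress Matrix Certifies}

\begin{lem}\label{lemgap}
Let $\sigma=\sigma(G,p)>0$ and let $\kappa<0$ be admissible. Every nonzero $y\in\Fs_\kappa$ satisfies
\[
\|y\|\geq2\sigma\,\big(|\kappa|^{-1}-\|p^1\|^2\big).
\]
\end{lem}
\begin{proof}
Let $\Gamma=\Gamma_\kappa(y)$ have first column $\gamma$. Since $\Gamma_\kappa(\bz)Z=\bz$, we have $Z^T\Gamma Z=\frac12Z^T\E(y)Z$ and $\|Z^T\gamma\|\leq\frac12\|y\|$. By Lemma~\ref{lemmink}(2),
\[
\tfrac12\sigma\|y\|\leq\lambda_{\max}(Z^T\Gamma Z)\leq\frac{\|y\|^2}{4\Gamma_{11}},
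\]
and $\Gamma_{11}=|\kappa|^{-1}-\|p^1\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmgen}]
Assume Statement 1. By Theorem~\ref{thmknown}, $(G,p)$ is super stable and universally rigid at curvature zero. A generic rigid framework is infinitesimally rigid \cite{ar78}, so $\sigma>0$ by Lemma~\ref{lemsigma}. Lemma~\ref{lemgap} now gives Statement 4. As $\kappa\to0^-$, the bound in that lemma tends to infinity while the compact sets $\Fs_\kappa$ decrease. So eventually $\Fs_\kappa=\{\bz\}$, which is Statement 2.

Each of Statements 2 and 4 implies Statement 3. If Statement 3 holds, then $\bz$ is isolated in the convex set $\Fs_0\subseteq\Fs_\kappa$. Thus $\Fs_0=\{\bz\}$, and Statement 1 follows from Theorem~\ref{thmknown}.
\end{proof}

The main results of \cite{alf15} rest on the identity $\Omega\E(y)=\bz$, valid on $\Fs_0$ for every positive semidefinite stress matrix $\Omega$. For some stress matrices it holds at all curvatures.

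\begin{thm}\label{thmlocal}
Suppose that a stress matrix $\Omega$ of $(G,p)$ is a sum of matrices $zz^T$, where each $z$ is a dependency supported on some vertex and its neighbors. Then $\Omega\E(y)=\bz$ for every admissible $\kappa$ and every $y\in\Fs_\kappa$. In particular, if the equation $\Omega\E(y)=\bz$ forces $y_{kl}=0$, then $\{k,l\}$ is universally linked at every admissible curvature.
\end{thm}
\begin{proof}
By Theorem~\ref{thmmono} we may assume $\kappa<0$. Let $\Gamma_\kappa(y)$ be the Gram matrix of $q^1,\ldots,q^n$, and put $v_z=\sum_jz_jq^j$. If $z$ is supported on $i$ and its neighbors, then $\ip{q^i}{v_z}=(\Gamma_\kappa(\bz)z)_i=0$. Also $\sum_z\ip{v_z}{v_z}=\tra(\Omega\Gamma_\kappa(y))=0$. By Lemma~\ref{lemmink}(1), every $v_z$ is zero. Hence $\Gamma_\kappa(y)z=\bz$, and so $\E(y)z=\bz$.
\end{proof}

\section{Frameworks with Two States}
\label{sectwo}

From now on $\kappa=-1$ and $r\geq1$ is fixed. We build frameworks out of rigid $r$-dimensional bodies. In the first state all bodies lie in $\Hs^r$ and the framework is super stable. In the second state the bodies take prescribed relative positions in a space of higher dimension.

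\subsection{Bodies and Links}

\begin{defn}
Let $C\neq J$ be a matrix of order $r+1$ and put $D=C-J$. A {\em link with target $C$} is a list of $(r+1)^2-1$ pairs $(x,x')\in\K\times\K$ such that $x^TDx'=0$ and $D^Tx\neq\bz$ for each pair, and the matrices $x(x')^T$ are linearly independent.
\end{defn}

By counting dimensions, a matrix $M$ satisfies $x^TMx'=0$ for all pairs of the link if and only if $M\in\Rs D$.

\begin{lem}\label{lemlink}
Suppose that $D=C-J$ has rank at least two, and that $\bar x,w^+,w^-\in\K$ satisfy
\[
\bar x^TDw^+>0>\bar x^TDw^-.
\]
Then there is a link with target $C$ whose points in $\Hs^r$ are arbitrarily close to the convex hull of the points represented by $\bar x,w^+,w^-$. For rational data, a rational link can be computed in polynomial time.
\end{lem}
\begin{proof}
Let $x$ and $w$ run through the grids of step $\tau$ at $\bar x$ and at $w^+$. Take $\tau$ so small that all these vectors lie in $\K$ and satisfy $x^TDw>0>x^TDw^-$. For rational data, polynomially many bits suffice for $\tau$. Put
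\[
x'=(x^TDw)\,w^--(x^TDw^-)\,w .
\]
This is a positive combination of $w^-$ and $w$, so it lies in $\K$. Also $x^TDx'=0$.

Suppose that $x^TMx'=0$ for all these pairs. Then
\[
(x^TDw)(x^TMw^-)=(x^TDw^-)(x^TMw)
\]
on the two grids, and hence for all $x$ and $w$. Since $D$ has rank at least two, we can choose $w$ with $Dw$ and $Dw^-$ linearly independent. Unique factorization of polynomials in $x$ gives $Mw^-=sDw^-$ for some scalar $s$. Substituting this in the identity gives $M=sD$. So the matrices $x(x')^T$ span the orthogonal complement of $D$, and we select a basis from among them.
\end{proof}

\begin{defn}
Take a connected simple graph with at least two nodes, which we call {\em bodies}. Orient each edge $(\alpha,\beta)$ and assign to it a link with some target $C_{\alpha\beta}$. For each pair $(x,x')$ of this link, place a new vertex of $\alpha$ at $x$, place a new vertex of $\beta$ at $x'$, and join the two. Add extra vertices, if desired, and require that each body affinely spans $\Rs^r$. Finally, join any two vertices of the same body. The result $(G,p)$ is a {\em body framework}.
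\end{defn}

Let $\Gs(p)$ be the set of Lorentzian matrices $\Theta=(\Theta_{\alpha\beta})$, with blocks of order $r+1$ indexed by the bodies, such that $\Theta_{\alpha\alpha}=J$ for all $\alpha$ and
\begin{equation}\label{eqbar}
(\hat p^i)^T(\Theta_{\alpha\beta}-J)\,\hat p^j=0\quad\mbox{for each edge }\{i,j\}\mbox{ with }i\in\alpha,\ j\in\beta.
\end{equation}
For a link $(\alpha,\beta)$, condition (\ref{eqbar}) says that $\Theta_{\alpha\beta}$ lies on the line through $J$ and $C_{\alpha\beta}$.

The set $\Gs(p)$ is a copy of $\Fs_{-1}(G,p)$. Indeed, let $\Gamma_{-1}(y)$ be the Gram matrix of vectors $q^i\in\Rs^{1,N}$. Each body $\alpha$ is a clique, so Lemma~\ref{lemmink}(3) gives an isometry $T_\alpha:\Rs^{1,r}\to\Rs^{1,N}$ with $T_\alpha\hat p^i=q^i$ for $i\in\alpha$. The formula
\[
x^T\Theta_{\alpha\beta}\,x'=\ip{T_\alpha x}{T_\beta x'}
\]
then defines a point of $\Gs(p)$. The inverse map is $\Gamma_{ij}=(\hat p^i)^T\Theta_{\alpha\beta}\,\hat p^j$. Both maps are affine. They remain valid when $p$ is slightly perturbed, and they depend continuously on $p$. The point $y=\bz$ corresponds to the matrix $\Theta^0$ all of whose blocks equal $J$.

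If $g$ is an isometry of $\Rs^{1,r}$, then
\begin{equation}\label{eqsame}
\Theta_{\alpha\beta}=Jg\quad\Longrightarrow\quad T_\beta=T_\alpha g .
\end{equation}
This follows from Lemma~\ref{lemmink}(1), because $T_\beta v-T_\alpha gv$ is orthogonal to itself and to $T_\alpha e^0$.

\begin{defn}
Let $\Gs^1$ be the compact, possibly empty, set of those $\Theta\in\Gs(p)$ with $\Theta_{\alpha\beta}=C_{\alpha\beta}$ for every link. We call $(G,p)$ a {\em two-state framework} if $\Gs(p)=\{\Theta^0\}\cup\Gs^1$.
\end{defn}

The next lemma will be used to verify super stability.

\begin{lem}\label{lemblocks}
Let $(G,p)$ be a body framework, and let $Y=\E(y)$ satisfy $Z^TYZ\preceq\bz$. Then there are matrices $Y_{\alpha\beta}$ such that $Y_{ij}=(\hat p^i)^TY_{\alpha\beta}\,\hat p^j$ for $i\in\alpha$, $j\in\beta$. They have the following properties.
\begin{enumerate}
\item $Y_{\alpha\alpha}=\bz$, and $Y_{\alpha\beta}\in\Rs(C_{\alpha\beta}-J)$ for each link $(\alpha,\beta)$.
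\item $v^TY_{\alpha\beta}v\geq0$ for all $v$.
\item If $Y_{\alpha\beta}=\bz$, then $Y_{\gamma\alpha}=Y_{\gamma\beta}$ for every body $\gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $U$ be a nonempty union of bodies such that $Y$ vanishes on $U\times U$. We claim that $Yz=\bz$ for every dependency $z$ supported on $U$. We have $z^TYz=0$, and $Y$ is semidefinite on the dependencies. So $Yz$ is orthogonal to all dependencies, that is, $Yz=\hat Pa$ for some $a$. But $Yz$ vanishes on $U$, and the vectors $\hat p^i$, $i\in U$, span $\Rs^{r+1}$. Hence $a=\bz$, as claimed.

Applied to single bodies, the claim gives the matrices $Y_{\alpha\beta}$. Statement 1 holds because $Y$ vanishes on the diagonal and on the edges. Now let $\alpha\neq\beta$ and $v\in\Rs^{r+1}$. Choose a dependency $z$ supported on $\alpha\cup\beta$ with
\[
\sum_{i\in\alpha}z_i\hat p^i=v=-\sum_{j\in\beta}z_j\hat p^j.
\]
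Then $0\geq z^TYz=-2v^TY_{\alpha\beta}v$, which is Statement 2. If $Y_{\alpha\beta}=\bz$, then the claim gives $Yz=\bz$. This means that $Y_{\gamma\alpha}v=Y_{\gamma\beta}v$ for all $\gamma$.
\end{proof}

\subsection{The Switch}

Put $\ell_\pm=e^0\pm e^1$. For $\lambda>0$, let $b(\lambda)$ be the isometry of $\Rs^{1,r}$ that multiplies $\ell_\pm$ by $\lambda^{\pm1}$ and fixes $e^2,\ldots,e^r$. It acts on $\Hs^r$ as a translation along a geodesic. A {\em switch} is a body framework with two bodies $A,B$ and one link $(A,B)$ with target $Jg$, where $g=b(\lambda)$ and $\lambda\neq1$.

The matrix $D=Jg-J$ has rank two. With $c=(\lambda+\lambda^{-1})/2>1$, we have
\begin{equation}\label{eqsw}
(e^0)^TDe^0=c-1,\qquad (e^1)^TDe^1=1-c,\qquad (e^0)^TDg^{-1}e^0=1-c.
\end{equation}
So Lemma~\ref{lemlink} applies with $\bar x=w^+=e^0$ and $w^-=g^{-1}e^0$. Thus switches exist, and taking $\lambda$ near $1$ gives switches of arbitrarily small diameter.

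\begin{lem}\label{lemswitch}
A switch is a two-state framework with $\sigma>0$, and its set $\Gs^1$ is a single point.
\end{lem}
\begin{proof}
Let $\Theta\in\Gs(p)$, so that $\Theta_{AB}=J+sD$ for some scalar $s$. The quadratic form of $\Theta$ at $(v,v')$ is
\[
(1-s)\ip{v+v'}{v+v'}+s\ip{v+gv'}{v+gv'}.
\]
It is Lorentzian for $s=0$ and $s=1$. For other $s$, restrict $v$ and $v'$ to the plane spanned by $e^0,e^1$. There $g-I$ is invertible, so $v+v'$ and $v+gv'$ are independent variables. Each of the two terms then contributes one positive eigenvalue, and $\Theta$ is not Lorentzian. Hence $s\in\{0,1\}$.

In Lemma~\ref{lemblocks}, $Y_{AB}$ is a multiple of $D$ with a nonnegative quadratic form. By (\ref{eqsw}) it is zero. So $y=\bz$, which proves $\sigma>0$.
\end{proof}

\begin{exa}\label{ex2}
In Example~\ref{ex1}, let $h$ be the translation that takes the first triangle of $p$ to the second, and let $g=h^{-2}$. The three pairs $(\hat p^i,h\hat p^i)$, $i=1,2,3$, form a link with target $Jg$. So $(G,p)$ is a switch. It is therefore super stable, and $\Fs_{-1}=\{\bz,y^*\}$.

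The column space of $\Gamma_{-1}(y^*)$ consists of the values of linear functions at $\hat p^1,\hat p^2,\hat p^3,g\hat p^4,g\hat p^5,g\hat p^6$. It does not contain $e$, because $g$ does not preserve the coordinate $x_0$. Adding a positive multiple of $ee^T$ therefore creates a second positive eigenvalue. So $y^*\notin\Fs_\kappa$ for $-1<\kappa<0$. By Theorem~\ref{thmmono}, $(G,p)$ is universally rigid exactly for $\kappa>-1$.
\end{exa}

\subsection{Prescribing the Second State}

We now couple many switches so that they can only be thrown together. For a matrix $C$ of order $r+1$, put
\[
[C]=\begin{bmatrix}\ell_+^TC\ell_+&\ell_+^TC\ell_-\\ \ell_-^TC\ell_+&\ell_-^TC\ell_-\end{bmatrix}.
\]
Then
\begin{equation}\label{eqnull}
[J]=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad
[\,b(\lambda)^TC\,b(\mu)\,]=\Diag(\lambda,\lambda^{-1})\,[C]\,\Diag(\mu,\mu^{-1}).
\end{equation}

\begin{thm}\label{thmfold}
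Let $L$ be a connected graph on the nodes $1,\ldots,m$, where $m\geq2$. For each edge $\{i,j\}$ let $C_{ij}=C_{ji}^T$ be a matrix of order $r+1$ such that all entries of $[C_{ij}]$ are positive. Let $\Bs$ be the set of Lorentzian $m\times m$ block matrices with blocks $J$ on the diagonal and blocks $C_{ij}$ on the edges of $L$.

Then there is a two-state framework $(G,p)$ in $\Hs^r$ with $\sigma(G,p)>0$ and with $\Gs^1$ homeomorphic to $\Bs$. If the $C_{ij}$ are rational, then a rational such framework and a rational positive semidefinite stress matrix of rank $n-r-1$ can be computed in polynomial time.
\end{thm}
\begin{proof}
{\em Construction.} Put
\[
g=b(2),\qquad h_i=b(\lambda^i),\qquad \hat C_{ij}=h_i^TC_{ij}h_j.
\]
By (\ref{eqnull}), passing from $[C_{ij}]$ to $[\hat C_{ij}]$ multiplies the off-diagonal entries by $\lambda^{i-j}$ and $\lambda^{j-i}$. Choose the integer $\lambda$ so large that, on every edge, one of these entries becomes smaller than $1$ and the other larger than $4$.

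Take two bodies $A_i,B_i$ for each node $i$, and give each body $r+1$ affinely independent extra vertices. Use the following links:
\begin{itemize}
\item $(A_i,B_i)$ with target $Jg$, for each node $i$;
\item $(A_i,A_j)$ with target $\hat C_{ij}$, for each edge $\{i,j\}$ with $i<j$;
\item $(A_i,B_j)$ with target $\hat C_{ij}g$, for both orderings $(i,j)$ of each edge.
\end{itemize}
Links of the first kind exist by the previous subsection. For the others, let $D$ be the target minus $J$. By the choice of $\lambda$, the matrix $[D]$ has a positive diagonal and off-diagonal entries of opposite signs. So $\det[D]>0$, and $D$ has rank at least two. If $\ell_+^TD\ell_-<0$, take $\bar x=\ell_++\tau\ell_-$ with $\tau>0$ small. Then $\bar x^TD\ell_+>0>\bar x^TD\ell_-$, and we take $w^\pm\in\K$ close to $\ell_\pm$. If instead $\ell_-^TD\ell_+<0$, exchange $\ell_+$ and $\ell_-$. In both cases Lemma~\ref{lemlink} supplies the link.

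We need two facts about each $\hat C=\hat C_{ij}$:
\begin{align}
\Rs(\hat C-J)\cap\Rs(\hat Cg-J)&=\{\bz\},\label{eqline0}\\
\Rs(\hat C-J)\cap\Rs(\hat C-Jg^{-1})&=\{\bz\}.\label{eqline1}
\end{align}
To see these, apply $[\,\cdot\,]$ and compare diagonal entries. The equation $\hat Cg-J=t(\hat C-J)$ would give both $t=2$ and $t=1/2$. The equation $\hat C-Jg^{-1}=t(\hat C-J)$ would give $t=1$, and hence $g=I$.

{\em There are two states.} Let $\Theta\in\Gs(p)$ be given by isometries $T_\alpha$. By Lemma~\ref{lemswitch} and (\ref{eqsame}), each node $j$ has a number $s_j\in\{0,1\}$ with $T_{B_j}=T_{A_j}g^{s_j}$. Let $(i,j)$ be an ordered edge, and write $X=\Theta_{A_iA_j}$ and $\hat C=\hat C_{ij}$. The links say that $X$ lies on the line through $J$ and $\hat C$, and that $Xg^{s_j}$ lies on the line through $J$ and $\hat Cg$.

If $s_j=0$, then $X-J$ lies in the intersection (\ref{eqline0}), so $X=J$. If $s_j=1$, then $X-\hat C$ lies in the intersection (\ref{eqline1}), so $X=\hat C$. The ordered edge $(j,i)$ gives the same conclusions with $s_i$ in place of $s_j$. Since $\hat C\neq J$, it follows that $s_i=s_j$. As $L$ is connected, all the $s_i$ are equal.

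If they are $0$, then all $T_\alpha$ coincide by (\ref{eqsame}), and $\Theta=\Theta^0$. If they are $1$, then every link attains its target, and $\Theta\in\Gs^1$. In that case the isometries $U_i=T_{A_i}h_i^{-1}$ define a point of $\Bs$. Conversely, isometries $U_i$ representing a point of $\Bs$ give a point of $\Gs^1$ through $T_{A_i}=U_ih_i$ and $T_{B_i}=U_ih_ig$. On the level of block matrices these maps are linear and inverse to each other.

{\em Super stability.} Let $Y$ be as in Lemma~\ref{lemblocks}. As for a single switch, $Y_{A_jB_j}=\bz$. By Statement 3 of that lemma, $Y_{A_iA_j}=Y_{A_iB_j}$. For an edge $\{i,j\}$ this matrix lies in the intersection (\ref{eqline0}), so it is zero. By Statement 3 and connectedness, $Y_{\gamma\alpha}$ does not depend on $\alpha$. Thus it equals $Y_{\gamma\gamma}=\bz$. So $y=\bz$, and $\sigma(G,p)>0$.

{\em Computation.} For rational data, all numbers chosen above need only polynomially many bits. It remains to find the stress matrix. For an edge $\{i,j\}$ of $L$, consider the subframework formed by the extra vertices of $A_i,B_i,A_j,B_j$ and the vertices of the five links among these bodies. The preceding paragraph applies to it, so it has a positive semidefinite stress matrix of maximum rank.

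The number of vertices of this subframework depends only on $r$. Finding the stress matrix therefore amounts to finding a rational point in a nonempty open semialgebraic set with a bounded number of variables and bounded degrees. Cylindrical decomposition does this in polynomial time \cite{bpr06}.

Extend these matrices by zeros and add them up. For each body, also add the orthogonal projector onto the dependencies supported on that body. The sum $\Omega$ is a rational positive semidefinite stress matrix. A vector in its null space is an affine function of $p^i$ on each body, and the four bodies of any edge of $L$ share the same affine function. So the null space is the column space of $\hat P$, and $\Omega$ has rank $n-r-1$.
\end{proof}

\subsection{Passing to Generic Frameworks}

A small change of $p$ may destroy the second state. To prevent this, we first deform the second state so that its block matrices become nonsingular.

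\begin{lem}\label{lempert}
Let $(G,p)$ be a two-state framework. Every neighborhood of $p$ contains a nonempty open set of configurations $p'$ for which $\Fs_{-1}(G,p')$ has a retract homeomorphic to $\Fs_{-1}(G,p)$.
\end{lem}
\begin{proof}
We may assume that $\Gs^1\neq\emptyset$. This set is compact and semialgebraic, so it is triangulable \cite{bpr06} and is a retract of some neighborhood in the space of symmetric matrices \cite[Theorem A.7]{hat02}. Choose $\delta>0$ such that a retraction $\pi$ is defined on the $2\delta$-neighborhood of $\Gs^1$, and such that $\Theta^0$ is at distance greater than $2\delta$ from $\Gs^1$. By Lemma~\ref{lemF}, we may shrink the given neighborhood to an open neighborhood $\mathcal N$ of $p$ such that $\Gs(p')$ lies within distance $\delta$ of $\Gs(p)$ for all $p'\in\mathcal N$.

For $0<\varepsilon<1$, put $R_0=\Diag\big((1-\varepsilon)^{-1/2},(1+\varepsilon)^{-1/2}I_r\big)$ and $R=R_0\oplus\cdots\oplus R_0$, and define
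\[
\phi(\Theta)=R\,(\Theta-\varepsilon I)\,R .
\]
A matrix $\Theta\in\Gs^1$ has one eigenvalue that is at least $1$, and its other eigenvalues are nonpositive. So $\phi(\Theta)$ is Lorentzian and nonsingular. Its diagonal blocks are $J$. Its block on a link $(\alpha,\beta)$ is $C'_{\alpha\beta}=R_0C_{\alpha\beta}R_0$, which does not depend on $\Theta$.

For each pair $(x,x')$ of this link, project $x'$ orthogonally onto the hyperplane $\{v:x^T(C'_{\alpha\beta}-J)v=0\}$. Since $(C_{\alpha\beta}-J)^Tx\neq\bz$, the resulting configuration $p^\varepsilon$ tends to $p$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $p^\varepsilon\in\mathcal N$, that the equations (\ref{eqbar}) of each link stay independent, and that $\phi$ and $\phi^{-1}$ move the points of the $\delta$-neighborhood of $\Gs^1$ by less than $\delta/2$.

Now let $p'$ be any configuration close enough to $p^\varepsilon$. By independence, the equations (\ref{eqbar}) of each link of $p'$ have a solution $C''_{\alpha\beta}$ close to $C'_{\alpha\beta}$. Let $\Delta$ be the symmetric matrix with blocks $C''_{\alpha\beta}-C'_{\alpha\beta}$ on the links, their transposes in the opposite positions, and zeros elsewhere. Put $\psi=\phi+\Delta$. Nonsingular Lorentzian matrices form an open set, and $\phi(\Gs^1)$ is compact. Hence $\psi(\Gs^1)\subseteq\Gs(p')$ for $p'$ close enough to $p^\varepsilon$. We may also assume that $\psi$ and $\psi^{-1}$ move the points of the $\delta$-neighborhood of $\Gs^1$ by less than $\delta$.

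Map $\Gs(p)$ into $\Gs(p')$ by fixing $\Theta^0$ and applying $\psi$ on $\Gs^1$. This map has a continuous left inverse: send the points within $\delta$ of $\Theta^0$ to $\Theta^0$, and apply $\pi\circ\psi^{-1}$ to the others. So its image is a retract homeomorphic to $\Gs(p)$.
\end{proof}

\section{The Sets That Occur as $\Fs_{-1}$}
\label{secuniv}

It remains to supply data for Theorem~\ref{thmfold}. We start from a set
\begin{equation}\label{eqS}
S=\{x\in\Rs^s: f_0(x)\geq0,\ldots,f_t(x)\geq0\},\qquad f_0(x)=1-\|x\|^2,
\end{equation}
where $s\geq1$ and each $f_j$ has degree at most two. The next lemma encodes $S$ by prescribed entries of a Lorentzian matrix.

\begin{lem}\label{lemenc}
For $S$ as in (\ref{eqS}), there are a connected graph $L$ with at least two nodes, positive numbers $\gamma_{ii}$ for its nodes, and numbers $\gamma_{ij}>\sqrt{\gamma_{ii}\gamma_{jj}}$ for its edges, such that the set of Lorentzian matrices with these entries is homeomorphic to $S$. If the $f_j$ are rational, then these data can be chosen rational and computed in polynomial time.
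\end{lem}
\begin{proof}
We begin with the usual linearization of quadratic constraints. Let $X$ be a symmetric matrix of order $s+1$ with $X_{11}=1$, and let $\xi=(\xi_1,\ldots,\xi_k)$ list its other entries on and above the diagonal. Write $f_j(x)=\hat x^TF_j\hat x$ with $\hat x=(1,x)$, and put
\begin{align*}
Q(\xi)&=X\oplus(-X)\oplus\Diag\big(-\tra(F_0X),\ldots,-\tra(F_tX)\big),\\
\tilde Q(\xi)&=Q(\xi)\oplus\big(-I_k-\Diag(\xi)\big).
\end{align*}
Since $X_{11}=1$, the matrix $Q(\xi)$ is Lorentzian if and only if $X$ is Lorentzian, $X\succeq\bz$, and $\tra(F_jX)\geq0$ for all $j$. This means that $X=\hat x\hat x^T$ with $x\in S$. In that case all $|\xi_l|\leq1$, so the last block of $\tilde Q(\xi)$ is negative semidefinite. Therefore
\[
\tilde S=\{\xi:\tilde Q(\xi)\mbox{ is Lorentzian}\}
\]
is homeomorphic to $S$. Write $Q(\xi)=Q_0+\sum_l\xi_lQ_l$. For $l\geq1$, the matrix $Q_l$ is nonzero and $(Q_l)_{11}=0$.

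Let $B=\Diag(\frac14,-\mu I)$ have the same order as $\tilde Q$. The first entry of $2B-\tilde Q(\xi)$ is $-\frac12$. By taking a Schur complement we can therefore choose $\mu>0$ with $2B-\tilde Q(\xi)\preceq\bz$ for all $\xi\in[-1,1]^k$. The matrix
\[
W(\xi)=\begin{bmatrix}B&\tilde Q(\xi)-B\\ \tilde Q(\xi)-B&B\end{bmatrix}
\]
is congruent to $\tilde Q(\xi)\oplus(2B-\tilde Q(\xi))$. So it is Lorentzian if and only if $\xi\in\tilde S$.

{\em The graph.} Let $u$ and $v$ run through the vectors of the same order as $Q$ whose first coordinate is $1$ and whose other coordinates lie on the grid of step $\tau^2$ at $\bz$. Let $a$ run through the vectors in $\{\tau,2\tau,3\tau\}^k$ with at most two coordinates different from $\tau$. For each triple $(u,v,a)$, form the pair
\begin{equation}\label{eqpairs}
w=(u,a),\qquad w'=(v,a'),\qquad\mbox{where } a'_l=u^TQ_lv/a_l .
\end{equation}
Then $w^T\tilde Q(\xi)w'$ does not depend on $\xi$. Since $(Q_l)_{11}=0$, both $w$ and $w'$ are within $O(\tau)$ of the first basis vector $o$. Let $V$ be the set of all these vectors, together with $o$ and the vectors obtained by adding $\tau$ to one of the other coordinates of $o$. Then $V$ is a spanning set.

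The graph $L$ consists of two cliques, each a copy of $V$, and one edge from $w$ in the first copy to $w'$ in the second for each pair (\ref{eqpairs}). On each clique, including the diagonal, prescribe the Gram matrix of $V$ with respect to $B$. On the edge of a pair $(w,w')$, prescribe $w^T(\tilde Q(\bz)-B)w'$.

For small $\tau$, the diagonal entries lie in $(0,\frac14]$ and the entries between the cliques are close to $\frac34$. Distinct vectors of $V$ have first coordinate $1$, so they are not proportional, and they satisfy the strict reverse Cauchy--Schwarz inequality. Thus $\gamma_{ij}>\sqrt{\gamma_{ii}\gamma_{jj}}$ on all edges. The graph has polynomial size, and for rational data $\mu$ and $\tau$ need only polynomially many bits.

{\em The completions.} For $\xi\in\tilde S$, evaluating $W(\xi)$ on the two copies of $V$ gives a Lorentzian matrix with the prescribed entries. This map is affine and injective. We show that it is onto.

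By Lemma~\ref{lemmink}(3), applied to each clique, every Lorentzian matrix with the prescribed entries arises in this way from a Lorentzian matrix with diagonal blocks $B$ and some off-diagonal block $\tilde Q(\bz)-B+M$. Here $w^TMw'=0$ for all pairs (\ref{eqpairs}). Split $M$ into blocks according to $w=(u,a)$. The condition becomes
\begin{align*}
0={}&u^T\Big(M_{11}+\sum_l(M_{22})_{ll}Q_l\Big)v+\sum_l(M_{21}v)_l\,a_l\\
&+\sum_l(u^TM_{12})_l\,(u^TQ_lv)\,a_l^{-1}+\sum_{j\neq l}(M_{22})_{jl}\,(u^TQ_lv)\,a_ja_l^{-1}.
\end{align*}

Fix $u$ and $v$. The functions $a_l^{-1},1,a_l$ are linearly independent on $\{\tau,2\tau,3\tau\}$. Varying $a_j$ and $a_l$ shows that the coefficient of $a_ja_l^{-1}$ is zero. Varying $a_l$ alone then shows that the coefficients of $a_l$ and $a_l^{-1}$ are zero. So the constant term is zero as well.

Each of these coefficients has degree at most two in $u$ and at most one in $v$, so it vanishes identically. As $Q_l\neq\bz$, we conclude that $M_{12}=\bz$, $M_{21}=\bz$, $M_{22}=-\Diag(\xi)$ for some $\xi$, and $M_{11}=\sum_l\xi_lQ_l$. Hence our Lorentzian matrix comes from $W(\xi)$, and $\xi\in\tilde S$.
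\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmuniv}]
A nonempty compact semialgebraic set is homeomorphic to a finite simplicial complex \cite{bpr06}. After a barycentric subdivision, the simplices are exactly the cliques of the $1$-skeleton. The complex is then homeomorphic to
\[
\Big\{x: x\geq\bz,\ \sum_ix_i=1,\ x_ix_j=0\mbox{ for distinct non-adjacent }i,j\Big\}.
\]
This set has the form (\ref{eqS}), and so does the empty set. Apply Lemma~\ref{lemenc}, and put
\[
c_{ij}=\gamma_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}>1,\qquad C_{ij}=\Diag(c_{ij},-I_r).
\]
The entries of $[C_{ij}]$ are $c_{ij}\pm1>0$, so Theorem~\ref{thmfold} applies.

Let isometries $U_i$ represent a point of $\Bs$. For an edge $\{i,j\}$ and $1\leq l\leq r$, the vector $U_ie^l-U_je^l$ is orthogonal to itself and to $U_ie^0$, so it is zero. Thus the vectors $U_ie^l$ do not depend on $i$, and they are orthogonal to every $U_je^0$. The point of $\Bs$ is therefore determined by the Gram matrix of the vectors $\sqrt{\gamma_{ii}}\,U_ie^0$, which is a Lorentzian matrix with the entries prescribed in Lemma~\ref{lemenc}. Conversely, every such matrix gives a point of $\Bs$, by adding $r$ new coordinates to the Minkowski space. So $\Bs$ is homeomorphic to $S$.

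Theorem~\ref{thmfold} now gives a two-state framework with $\sigma>0$ that satisfies Statement 2. Statement 1 follows from Lemma~\ref{lemsigma} and the continuity of $\sigma$. Statement 3 is Lemma~\ref{lempert}. If $S$ is a point, we may instead use a switch of arbitrarily small diameter, by Lemma~\ref{lemswitch}. The last assertion holds because every nonempty open set contains generic configurations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmhard}]
The framework fails to be universally rigid if and only if there exist $y\neq\bz$, a vector $t$ and an $n\times n$ matrix $Q$ with $\Gamma_{-1}(y)=tt^T-QQ^T$. So the first problem belongs to $\forall\Rs$.

By \cite{sch13}, it is $\exists\Rs$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball. Hence it is $\forall\Rs$-hard to decide whether a set (\ref{eqS}) with rational data is empty. Apply Lemma~\ref{lemenc} to such a set $S$. To avoid square roots, we now use the matrices
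\[
C_{ij}=\frac{\gamma_{ij}}{\gamma_{ii}\gamma_{jj}}\,(Ja^i)(Ja^j)^T,\qquad\mbox{where } a^i=\ell_++\tfrac14\gamma_{ii}\,\ell_- .
\]
They are rational, and $[C_{ij}]$ has positive entries. Moreover, $\ip{a^i}{a^i}=\gamma_{ii}$ and $(a^i)^TC_{ij}a^j=\gamma_{ij}$.

If isometries $U_i$ represent a point of $\Bs$, then the vectors $U_ia^i$ have the prescribed products $\gamma_{ii}$ and $\gamma_{ij}$. Conversely, let vectors $q^i$ have these products. Let $U_i$ send $a^i$ to $q^i$ and map the orthogonal complement of $a^i$ isometrically onto $r$ new coordinates reserved for $i$. This gives a point of $\Bs$. Thus $\Bs$ is empty if and only if $S$ is.

Theorem~\ref{thmfold} produces, in polynomial time, a rational infinitesimally rigid framework $(G,p)$ together with the required stress matrix. This framework is universally rigid if and only if $S=\emptyset$, which proves the first statement.

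If $S=\emptyset$, then by Lemma~\ref{lemF} the set $\Fs_{-1}(G,p')$ lies in an arbitrarily small ball about $\bz$ when $p'$ is close to $p$. By Lemma~\ref{lemgap} and the continuity of $\sigma$, it then equals $\{\bz\}$. So all frameworks near $(G,p)$ are universally rigid. If $S\neq\emptyset$, then by Lemma~\ref{lempert} every neighborhood of $(G,p)$ contains generic frameworks that are not universally rigid. The same reduction therefore proves the second statement.
\end{proof}

\end{document}
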